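# The optimal noise exponent for tracking unobservable periodic trajectories of passive bilinear systems with measured dissipation

Claude

*Autonomous unpublished manuscript*

*Abstract* This paper determines how accurately a passive bilinear system can follow a smooth periodic trajectory along which its state is unobservable. The dissipation is assumed to act only on measured variables, and the linearization is assumed controllable, with independent and unsaturated inputs. For disturbances and measurement noise bounded by a small $\delta$, the least worst-case asymptotic error over all deterministic causal controllers has exact order $\delta^{1/(\kappa+1)}$. The integer $\kappa$ is defined by linear equations, and it is finite exactly when any two states can be distinguished by some input. A finite-dimensional controller attains this order from every initial state. Under a nonresonance condition, $\kappa=1$ for every unobservable trajectory of such a plant. The optimal error is then of order $\sqrt\delta$, however high the order at which a small probing signal first reveals the hidden state. The results are applied to an interleaved power factor precompensator (PFP) without current sensors.

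## I. Introduction

Averaged models of switched power converters are passive bilinear systems, and passivity gives simple state feedback tracking laws for them [2]. Zare, Aliyari Shoorehdeli, Tavan and Sabahi [1] ask for an output feedback controller that tracks every admissible trajectory. Their design requires the observer to be exponentially stable along the desired input. Related separation results also rest on observability, detectability or excitation hypotheses [3]–[6]. Detectability fails at some ordinary operating points. For example, the circulating current of a balanced lossless interleaved converter neither decays nor affects the output voltage.

Without detectability at the target, no continuous time-invariant dynamic output feedback is asymptotically stabilizing [7]. Observability singularities can be handled by time-varying feedback [8], by alternating probing and control [9], or by high-frequency signal injection [10], [11]. The conflict between probing and regulation has also been quantified for linear systems with bilinear observations [12], [13]. These works do not determine the best accuracy that any controller can guarantee along an unobservable trajectory.

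This paper determines its order for smooth periodic trajectories, including equilibria. The assumptions are passivity, measured dissipation, and a controllable linearization with independent, unsaturated inputs. There are two main results.

1. There is an index $\kappa$, finite exactly when the plant is observable, such that a ripple of size $\varepsilon$ allows a noise gain of order $\varepsilon^{-\kappa}$ and no smaller. The optimal error under perturbations of size $\delta$ therefore has order $\delta^{1/(\kappa+1)}$ (Proposition 1 and Theorems 4 and 5). Every exponent $1,\frac12,\frac13,\dots$ occurs.
2. Let $\ell$ be the first order in the probing amplitude at which the output reveals the whole state. An expansion on a fixed time window suggests the exponent $1/(\ell+1)$, but this is not the true limit. For an observable plant and a nonresonant unobservable trajectory, the exponent is $\frac12$ for every $\ell$ (Theorem 5).

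The main difficulty is to obtain a probing signal that stays within the ripple bound and accumulates information for a time of order $\varepsilon^{-\kappa}$. It is overcome by averaging the value function of a nonconvex input design problem over a Gaussian matrix, which turns its dynamic programming inequality into approximate linear equations. When the dissipation is not measured, the same method gives two bounds that need not coincide (Corollary 6). The controllers use the plant parameters, and no attempt is made to optimize constants.

Section II states the problem and defines the index. The lower bound is proved in Section III. The probing signal and the observer are designed in Section IV, and the loop is closed in Section V. Section VI contains the examples.

## II. Problem formulation

Consider the bilinear system of [1], with a constant output matrix and additive perturbations,

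$$\dot x=\Big[\mathcal A_0+\sum_{i=1}^m\mathcal J_iu_i-\mathcal D\Big]x+\mathcal B_0(s)u+\mathcal Es+d, \tag{1}$$

$$y=\mathcal Cx+\nu. \tag{2}$$

Here $x\in\mathbb R^n$, the input $u$ takes values in a compact set $\mathcal U\subset\mathbb R^m$, and $s(t)$ is a known signal. The disturbance $d$ and the noise $\nu$ are unknown bounded measurable signals.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $[X,Y]=XY-YX$. The letter $c$ denotes positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, never depend on $\varepsilon$, $\delta$, the controller or the initial state.

*Assumption 1* The matrices $\mathcal A_0,\mathcal J_1,\dots,\mathcal J_m$ are skew-symmetric, and $\mathcal D=\mathcal D^\top\ge0$.

*Assumption 2* The dissipation is measured: $\mathcal D=F\mathcal C$ for some matrix $F$.

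Assumption 1 is the passivity assumption of [1], written in energy coordinates. Assumption 2 follows from Assumption 4 of [1], which makes $\mathcal Dx$ a function of measured signals.

*Definition 1* A pair $(x_d,u_d)$ is *admissible* if it satisfies (1) with $d=0$. For such a pair, let

$$\mathcal J_0(t):=\mathcal A_0+\sum_{i=1}^m\mathcal J_iu_{di}(t),\qquad \mathcal A(t):=\mathcal J_0(t)-\mathcal D,$$

$$\mathcal B(t)=[b_1(t),\dots,b_m(t)]:=\mathcal B_0(s)+[\mathcal J_1x_d,\dots,\mathcal J_mx_d].$$

*Assumption 3* The pair $(x_d,u_d)$ is admissible. The signals $x_d$, $u_d$ and $\mathcal B$ are smooth and have a common period, normalized to $1$ and not necessarily minimal. For all $t$, $u_d(t)$ is interior to $\mathcal U$ and $\operatorname{rank}\mathcal B(t)=m$. The pair $(\mathcal A,\mathcal B)$ is controllable on $[0,1]$.

The errors $e:=x-x_d$, $v:=u-u_d$ and $\tilde y:=y-\mathcal Cx_d$ satisfy

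$$\dot e=[S(t,v)-\mathcal D]e+\mathcal B(t)v+d,\qquad \tilde y=\mathcal Ce+\nu, \tag{3}$$

where $S(t,v):=\mathcal J_0(t)+\sum_{i=1}^mv_i\mathcal J_i$. A solution with $d=0$ is called *nominal*. Fix $\bar v>0$ such that $|v|\le\bar v$ implies $u_d(t)+v\in\mathcal U$ for all $t$. Let $\Psi(t,t')$ be the transition matrix of $\mathcal A$, and let $U_v(t,t')$ be that of $S(t,v(t))$. The latter is orthogonal.

*Fact 1* By Assumption 1, two solutions of (3) with the same input and with disturbances $d,d'$ satisfy

$$|e(t)-e'(t)|\le|e(t_0)-e'(t_0)|+\int_{t_0}^t|d-d'|,\qquad t\ge t_0.$$

*Fact 2* There are $r_0>0$ and inputs $v_a^+,v_a^-$ on $[0,1]$, smooth in $(t,a)$ for $|a|\le r_0$ and bounded by $\bar v$, that steer the nominal system from $0$ to $a$ and from $a$ to $0$, respectively. Along these motions, $|e(t)|\le c|a|$.

Indeed, take $v(t)=\mathcal B^\top(t)\Psi^\top(1,t)\lambda$. At $e(0)=0$, $\lambda=0$, the derivative of $e(1)$ with respect to $\lambda$ is the controllability Gramian, so the implicit function theorem applies.

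*Definition 2* A *controller* $\mathcal K$ is any deterministic causal map from outputs to measurable $\mathcal U$-valued inputs for which the closed loop has a unique global solution for all $e(0),d,\nu$. Its worst-case error and the optimal error are

$$\operatorname{Err}(\mathcal K,\delta):=\sup_{e(0)\in\mathbb R^n}\ \sup_{|d(t)|,|\nu(t)|\le\delta}\ \limsup_{t\to\infty}|e(t)|,\qquad \operatorname{Err}(\delta):=\inf_{\mathcal K}\operatorname{Err}(\mathcal K,\delta).$$

The objective is to find the order of $\operatorname{Err}(\delta)$ as $\delta\to0$, together with a controller that attains it. To state the answer, define for a matrix function $M(t,e)$

$$\begin{aligned}\nabla_0M&:=\partial_tM+(\mathcal Ae)\cdot\partial_eM-[\mathcal J_0,M],\\ \nabla_iM&:=(b_i+\mathcal J_ie)\cdot\partial_eM-[\mathcal J_i,M],\qquad i=1,\dots,m.\end{aligned} \tag{4}$$

Along a nominal solution,

$$\frac d{dt}M(t,e(t))=[S,M]+\nabla_0M+\sum_{i=1}^mv_i\nabla_iM. \tag{5}$$

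*Definition 3* A *mask of order* $k\ge0$ is a symmetric $n\times n$ matrix $M(t,e)$, polynomial in $e$ with smooth $1$-periodic coefficients, such that $M(t,0)\ne0$ for all $t$ and, as $e\to0$,

$$\mathcal CM=O(|e|^k),\qquad \nabla_iM=O(|e|^k),\quad i=0,\dots,m. \tag{6}$$

The *masking index* $\kappa$ is the supremum of the integers $k$ for which a mask exists.

The identity is a mask of order $0$. Conditions (6) are linear in the coefficients of $M$. For $k\ge1$ they give $\frac d{dt}M(t,0)=[\mathcal J_0,M(t,0)]$, so $M(t,0)$ vanishes either for all $t$ or for none.

*Definition 4* The plant is *observable* if no nonzero subspace of $\ker\mathcal C$ is invariant under all of $\mathcal A_0,\mathcal J_1,\dots,\mathcal J_m$. Let $\mathcal V_k$ be the space of vectors $z$ such that

$$\mathcal CU_{\lambda v}(t,0)z=O(|\lambda|^k)\quad\text{as }\lambda\to0$$

for each $t\ge0$ and each piecewise continuous $v$, regardless of the input constraint. The *depth* of the trajectory is $\ell:=\sup\{k:\mathcal V_k\ne0\}$. Its *hidden subspace* is $\mathcal N:=\mathcal V_1$, and the trajectory is *unobservable* if $\mathcal N\ne0$.

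For $z\in\mathcal N$, the signal $U_0(t,0)z$ solves $\dot\xi=\mathcal A\xi$ with constant norm and zero output. Hence Assumption 5 of [1] fails on an unobservable trajectory, whatever the observer gain.

## III. Performance limitation

A mask allows a large tracking error to build up without changing the measured output.

*Proposition 1* Consider the system (1)-(2) under Assumptions 1-3, and suppose that a mask of order $k$ exists. For all sufficiently small $\varepsilon>0$, every controller with $\operatorname{Err}(\mathcal K,0)<\varepsilon$ satisfies

$$\operatorname{Err}(\mathcal K,\delta)\ge c^{-1}\delta\varepsilon^{-k}\qquad\text{for all }\delta>0. \tag{7}$$

*Proof 1* Take a closed-loop solution $(e,v)$ with $d=\nu=0$. There is $t_0$ such that $|e(t)|\le\varepsilon$ for $t\ge t_0$. For small $\varepsilon$, this gives $c^{-1}\le\|M(t,e(t))\|\le c$.

Divide $[t_0,\infty)$ into consecutive intervals of length $2\varepsilon^{-k}$, with midpoints $t_1,t_2,\dots$. Choose unit vectors $z_j$ with $|M(t_j,e(t_j))z_j|\ge c^{-1}$. Put $\xi=0$ before $t_0$, and on the $j$th interval put

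$$\xi(t):=a\,\big(1-\varepsilon^k|t-t_j|\big)\,M(t,e(t))\,U_v(t,t_j)z_j ,$$

where $a>0$. This signal vanishes at the ends of each interval, so it is locally absolutely continuous. By (5), (6) and the boundedness of $v$,

$$|\dot\xi-S\xi|+|\mathcal C\xi|\le ca\varepsilon^k .$$

Assumption 2 then gives $|\mathcal D\xi|\le ca\varepsilon^k$. Hence, for $a=c^{-1}\delta\varepsilon^{-k}$, the signals

$$d:=\pm\big(\dot\xi-(S-\mathcal D)\xi\big),\qquad \nu:=\mp\mathcal C\xi$$

are bounded by $\delta$. Under them, $e\pm\xi$ solves (3) with the same input and the same measured output as $e$. Both are therefore closed-loop solutions. At each $t_j$, one of them has norm at least $|\xi(t_j)|\ge a/c$. One sign does so for infinitely many $j$, which proves (7). ∎

*Remark 1* The argument is the two-point method of worst-case estimation, applied to a perturbation built from the mask. It covers adaptive and hybrid controllers, as well as switched inputs with values in $\mathcal U$. Letting $\varepsilon\to0$ shows that, if $\kappa\ge1$, a controller that tracks exactly in the absence of perturbations has $\operatorname{Err}(\mathcal K,\delta)=\infty$ for every $\delta>0$.

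## IV. Observer design

This section shows that masks are the only obstruction to accurate estimation. The first step is a quantitative form of their nonexistence.

Let $\mathcal P_k$ be the space of symmetric matrix polynomials in $e$ of degree at most $k$, normed by their coefficients. Let $\mathcal H_{k+1}$ be the space of homogeneous ones of degree $k+1$. For a measure on $\mathbb T:=\mathbb R/\mathbb Z$, let $\|\cdot\|_{TV}$ be its total variation, which for a function is its $\mathcal L_1$ norm.

*Lemma 2* Suppose that Assumptions 1 and 3 hold and that no mask of order $k+1$ exists. Let $N:\mathbb T\to\mathcal P_k$ and $Q:\mathbb T\to\mathcal H_{k+1}$ be integrable, and suppose that the distribution $\nabla_0N$ is a measure. Then, for almost every $t$,

$$|N(t,0)|\le c\Big(\|\nabla_0N\|_{TV}+\|\mathcal CN\|_{TV}+\sum_{i=1}^m\|\nabla_iN+b_i\cdot\partial_eQ\|_{TV}\Big). \tag{8}$$

*Proof 2* Consider the linear map $\Gamma(t):Q\mapsto(b_i(t)\cdot\partial_eQ)_{i=1}^m$ from $\mathcal H_{k+1}$ to $\mathcal P_k^m$. Its kernel consists of the polynomials that are invariant under translations by the range of $\mathcal B(t)$. Thus $\Gamma$ has constant rank. Its pseudoinverse $\Gamma^\dagger$ and the projection $\Pi:=I-\Gamma\Gamma^\dagger$ are therefore smooth and periodic.

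The operators (4) do not increase the degree in $e$. In particular, $\nabla_0N_*=0$ is a linear ordinary differential equation in $\mathcal P_k$. On its finite-dimensional solution space, define the seminorm

$$q(N_*):=|N_*(1)-N_*(0)|+\int_0^1\Big(|\mathcal CN_*|+\big|\Pi\,(\nabla_iN_*)_{i=1}^m\big|\Big)dt .$$

If $q(N_*)=0$, then $N_*$ is periodic, and $N_*-\Gamma^\dagger(\nabla_iN_*)_{i=1}^m$ satisfies (6) with exponent $k+1$. Since it is not a mask, $N_*(t,0)\equiv0$. In finite dimension, this inclusion of kernels implies

$$\max_{0\le t\le1}|N_*(t,0)|\le c\,q(N_*).$$

The given $N$ has bounded variation. Take its right-continuous representative, and let $N_*$ be the solution with $N_*(0)=N(0)$. Variation of constants gives $\sup_{[0,1]}|N-N_*|\le c\|\nabla_0N\|_{TV}$. Since $N(1)=N(0)$ and $\Pi\Gamma=0$, the seminorm $q(N_*)$ is bounded by the right-hand side of (8). The claim follows. ∎

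*Proposition 3* Suppose that Assumptions 1 and 3 hold and that no mask of order $k+1$ exists. For all sufficiently small $\varepsilon>0$, there are an integer $T\le c\varepsilon^{-k}$, an input $v_*$ on $[0,T]$ with $|v_*|\le\bar v$, and matrix functions $K_1,K_2$ with the following properties.

(i) Under $v_*$, the nominal solution with $e(0)=0$ satisfies $|e(t)|\le c\varepsilon$ and $e(T)=0$.

(ii) Every solution of $\dot\xi=S(t,v_*)\xi+f$, with $f\in\mathcal L_2$, satisfies

$$\xi(0)=\int_0^T\big(K_1\mathcal C\xi+K_2f\big)dt,\qquad\text{and}\qquad \int_0^T\big(|K_1|^2+|K_2|^2\big)dt\le c\varepsilon^{-k}. \tag{9}$$

*Proof 3* Couple the nominal system with the dual system

$$\dot P=S(t,v)P+\mathcal C^\top\mu,\qquad P\in\mathbb R^{n\times n}, \tag{10}$$

where $\mu$ is an unconstrained matrix input. For initial data $(t,e,P)$ with $|e|<\varepsilon$, define

$$h(t,e,P):=\inf\Big\{\int_t^{t+\tau}\big(|P|^2+|\mu|^2\big)+\varepsilon^{-k-1}|P(t+\tau)|^2\Big\}. \tag{11}$$

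The infimum is over $\tau\ge0$ and piecewise continuous $(v,\mu)$ such that $|v|\le\bar v$ and $|e|<\varepsilon$ on $[t,t+\tau]$. Call these motions *feasible*.

The function $h$ is periodic in $t$ and satisfies $0\le h\le\varepsilon^{-k-1}|P|^2$. For fixed $\tau$ and fixed inputs, timed from the initial instant, feasibility is an open condition on the initial data and the cost is continuous. Hence $h$ is upper semicontinuous, and in particular measurable. Multiplying (10) on the right by a constant matrix $X$ gives

$$h(t,e,PX)\le\|X\|^2h(t,e,P), \tag{12}$$

so $h$ is homogeneous of degree two in $P$. Concatenation shows that, along any feasible motion,

$$h(t,e(t),P(t))\le\int_t^{t'}\big(|P|^2+|\mu|^2\big)+h(t',e(t'),P(t')). \tag{13}$$

Let $\mathbb E$ denote the average over a matrix $P$ with independent standard normal entries, and let $\gamma$ be its density. Define

$$w(t,e):=\mathbb E\,h(t,e,P),\qquad M(t,e):=\mathbb E\big[h(t,e,P)(PP^\top-nI)\big]. \tag{14}$$

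If $g\ge0$ is homogeneous of degree two, polar coordinates give

$$\mathbb E\big[g|P|^2\big]=(n^2+2)\,\mathbb Eg,\qquad\text{hence}\qquad \big|\mathbb E[g(PP^\top-nI)]\big|\le c\,\mathbb Eg. \tag{15}$$

In particular, $\operatorname{tr}M=2w$. The first three steps show that $M$ nearly satisfies the mask equations, and deduce that $w_0:=w(0,0)\le c\varepsilon^{-k}$.

*Step 1: $M$ is close to a polynomial.* Let $\rho:=\varepsilon/c_1$, where $c_1$ is a large constant, and take $t\in[0,1]$, $|e|\le2\rho$. Consider two nominal motions.

- The first joins $(-1,0)$ to $(t,e)$. It uses $v_a^+$ with $a=\Psi(t,0)^{-1}e$ on $[-1,0]$, and then $v=0$.
- The second joins $(t,e)$ to $(2,0)$. It uses $v=0$ until time $1$, and then $v_a^-$ with $a=\Psi(1,t)e$.

By Fact 2, both are feasible if $c_1$ is large enough. With $\mu=0$, they multiply $P$ by orthogonal matrices $U^+(t,e)$ and $U^-(t,e)$. By (13) and periodicity,

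$$h(0,0,P)\le2|P|^2+h(t,e,U^+P),\qquad h(t,e,P)\le2|P|^2+h(0,0,U^-P).$$

The Gaussian law is invariant under orthogonal multiplication, so

$$|w(t,e)-w_0|\le2n^2. \tag{16}$$

Consequently, the nonnegative function $g(P):=h(t,e,U^+P)-h(0,0,P)+2|P|^2$ has $\mathbb Eg\le4n^2$. Applying (15) to it yields

$$\big|M(t,e)-U^+M(0,0)(U^+)^\top\big|\le c .$$

The map $U^+$ does not depend on $\varepsilon$, and it is smooth for $t\in[0,1]$ and $e$ in a fixed neighborhood of zero. Also, $|M(0,0)|\le c\varepsilon^{-k-1}$. A Taylor expansion in $e$ to degree $k$ therefore gives, for $|e|\le2\rho$,

$$M=M^\circ+R,\qquad M^\circ(t,\cdot)\in\mathcal P_k,\qquad |R|\le c+c\varepsilon^{-k-1}\rho^{k+1}\le c. \tag{17}$$

*Step 2: the residuals of $M$ are bounded on average.* On $\mathbb T\times\{|e|<\varepsilon\}\times\mathbb R^{n\times n}$, consider the vector fields

$$Y_0:=\partial_t+(\mathcal Ae)\cdot\partial_e+(\mathcal J_0P)\cdot\partial_P,$$

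$$Y_i:=(b_i+\mathcal J_ie)\cdot\partial_e+(\mathcal J_iP)\cdot\partial_P,\qquad Z_\mu:=(\mathcal C^\top\mu)\cdot\partial_P .$$

Apply (13) with constant $v$ and $\mu$, divide by $t'-t$, and let $t'-t\to0$. Since $h$ is locally bounded and measurable, the difference quotients converge as distributions. Thus

$$\Big(Y_0+\sum_{i=1}^mv_iY_i+Z_\mu\Big)h+|P|^2+|\mu|^2\ge0$$

for all $|v|\le\bar v$ and all $\mu$. Taking $v=0$, $\mu=0$ shows that $\sigma:=Y_0h+|P|^2$ is a nonnegative distribution, hence a measure. Taking both signs of each input then gives the inequalities of measures

$$|Y_ih|\le\sigma/\bar v\quad(1\le i\le m),\qquad |Z_\mu h|\le\sigma+1\quad(|\mu|=1). \tag{18}$$

It remains to bound the mass of $\sigma$. Let $\chi(e)\in[0,1]$ be smooth, equal to $1$ for $|e|\le\rho$, supported in $|e|<2\rho$, and such that $|\partial_e\chi|\le c/\rho$. Put $\omega(P):=(1+|P|^2)\gamma(P)$. Test functions with a Gaussian factor are allowed here and below, by radial truncation and the quadratic bound on $h$.

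The field $(\mathcal J_0P)\cdot\partial_P$ is divergence-free and annihilates radial functions. The $\partial_t$ term integrates to zero by periodicity. Integration by parts and (15) therefore give

$$\int\chi\omega\,d\sigma=O(\rho^n)-(n^2+3)\iint w\,\operatorname{div}_e(\chi\mathcal Ae)\,de\,dt .$$

The divergence is bounded by $c$ and has zero integral in $e$. Hence $w$ can be replaced by $w-w_0$, and (16) gives

$$\int\chi\omega\,d\sigma\le c\rho^n. \tag{19}$$

Now set $\Theta(P):=(PP^\top-nI)\gamma(P)$. It satisfies $\Theta(UP)=U\Theta(P)U^\top$ for orthogonal $U$, so $(\mathcal J_iP)\cdot\partial_P\Theta=[\mathcal J_i,\Theta]$. Integration by parts in $P$ gives the distributional identities

$$\nabla_iM=\int(Y_ih)\,\Theta\,dP\quad(0\le i\le m),\qquad \mathcal CM=\int\mathcal C(\partial_Ph)P^\top\gamma\,dP .$$

The entries of $\mathcal C\partial_Ph$ have the form $Z_\mu h$ with $|\mu|=1$. Moreover, $|Y_0h|\le\sigma+|P|^2$ and $|\Theta|+|P|\gamma\le c\omega$. By (18) and (19), the residuals of $M$ are measures whose total variations satisfy

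$$\Big(|\mathcal CM|+\sum_{i=0}^m|\nabla_iM|\Big)\big(\mathbb T\times\{|e|<\rho\}\big)\le c\rho^n. \tag{20}$$

*Step 3: passage to Taylor coefficients.* Fix a smooth function $\varphi$ with integral one and compact support in the open unit ball. Define the averaged Taylor polynomial

$$(\mathcal T_jg)(e):=\rho^{-n}\int\sum_{|\alpha|\le j}\partial^\alpha g(z)\frac{(e-z)^\alpha}{\alpha!}\,\varphi(z/\rho)\,dz .$$

The operator $\mathcal T_j$ fixes polynomials of degree at most $j$, and $\partial_{e_l}\mathcal T_{j+1}=\mathcal T_j\partial_{e_l}$. After integration by parts, the coefficient of $e^\alpha$ in $\mathcal T_jg$ is

$$\rho^{-n-|\alpha|}\int g(z)\,\psi_{j,\alpha}(z/\rho)\,dz, \tag{21}$$

where $\psi_{j,\alpha}$ is smooth, compactly supported in the unit ball and independent of $\rho$. This formula defines $\mathcal T_j$ on distributions.

Let $N:=\mathcal T_kM$, and let $Q$ be the part of degree $k+1$ of $\mathcal T_{k+1}M$. By (17) and (21), uniformly in $t$,

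$$N(t,0)=M(t,0)+O(1),\qquad \mathcal T_{k+1}M=N+Q+O(\rho^{-k}), \tag{22}$$

where the last error lies in $\mathcal P_k$.

Write $\nabla_0=\partial_t+\mathcal G_0$ and $\nabla_i=b_i\cdot\partial_e+\mathcal G_i$. Each $\mathcal G_i$ is the sum of a linear vector field in $e$ and a commutator. It preserves $\mathcal P_k$ and commutes with dilations of $e$. Hence

$$(\mathcal G_i\mathcal T_k-\mathcal T_k\mathcal G_i)M=(\mathcal G_i\mathcal T_k-\mathcal T_k\mathcal G_i)R=O(\rho^{-k}).$$

Here the derivative in $\mathcal T_k\mathcal G_iR$ is moved onto the kernel in (21), which costs no power of $\rho$. Combining this with (22) and the commutation rule for $\mathcal T_j$ gives

$$\begin{aligned}\mathcal CN&=\mathcal T_k\mathcal CM,\\ \nabla_0N&=\mathcal T_k\nabla_0M+O(\rho^{-k}),\\ \nabla_iN+b_i\cdot\partial_eQ&=\mathcal T_k\nabla_iM+O(\rho^{-k}),\qquad 1\le i\le m.\end{aligned}$$

By (20) and (21), each right-hand side has total variation at most $c\rho^{-k}$ on $\mathbb T$. Lemma 2 and (22) give $|M(t,0)|\le c\rho^{-k}$ for almost every $t$. Since $\operatorname{tr}M=2w$, (16) yields $w_0\le c\varepsilon^{-k}$.

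*Step 4: construction of the input.* By (12), $\|P^{-1}\|^{-2}h(0,0,I)\le h(0,0,P)$ for invertible $P$. Averaging gives $h(0,0,I)\le cw_0$. There is thus a feasible motion from $(0,0,I)$ with cost at most $c\varepsilon^{-k}$.

Its terminal matrix satisfies $|P|^2\le c\varepsilon<1/4$ for small $\varepsilon$. Stop the motion at the first time $\tau$ at which $|P|=1/2$. The running cost shows that $\tau\le c\varepsilon^{-k}$. Extend the input by zero up to the next integer time, and then by one return maneuver from Fact 2. This defines $v_*$ and $T$, and proves (i).

For (ii), skew-symmetry gives $\frac d{dt}(P^\top\xi)=\mu^\top\mathcal C\xi+P^\top f$. Integrating, and expressing $\xi(\tau)$ by variation of constants, gives

$$\big[I-P^\top(\tau)U_{v_*}(\tau,0)\big]\xi(0)=\int_0^\tau\Big(-\mu^\top\mathcal C\xi+\big[P^\top(\tau)U_{v_*}(\tau,t)-P^\top(t)\big]f\Big)dt .$$

The matrix on the left has an inverse of operator norm at most $2$. Multiplying by it defines $K_1$ and $K_2$, which are set to zero after $\tau$. The bound in (9) follows from the bounds on the cost and on $\tau$. ∎

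*Remark 2* For a fixed input, (10)-(11) is Kalman's dual of the estimation problem. Minimizing also over the input makes the problem nonconvex, and the proof uses no convexity of $h$. The matrix in (14) is a second-order analogue of the Steiner point of a convex body [14]. The underlying alternative resembles the one between a common fixed point and linear escape for Euclidean isometries [15]. Averaged Taylor polynomials are standard in finite element theory [16, Ch. 4].

## V. Output feedback controller design

Assume $\kappa<\infty$, and take $T,v_*,K_1$ from Proposition 3 with $k=\kappa$. These are computed offline. As in [9], the controller alternates probing and correction. It runs in cycles of length $T+1$, and time is counted below from the start of the current cycle.

On $[0,T]$, apply $v=v_*$ and compute

$$\dot z=S(t,v_*)z+\mathcal Bv_*-F\tilde y,\quad z(0)=0,\qquad \hat e:=\Phi_*\int_0^TK_1(\tilde y-\mathcal Cz)\,dt, \tag{23}$$

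where $\Phi_*$ is the transition matrix of $S(t,v_*)-\mathcal D$ over $[0,T]$. On $[T,T+1]$, apply

$$v(t)=v^-_{\pi(\hat e)}(t-T), \tag{24}$$

where $\pi$ is the projection onto the closed ball of radius $r_0$. Denote this controller by $\mathcal K_\varepsilon$. It needs $2n$ states and a clock.

*Theorem 4* Consider the system (1)-(2) under Assumptions 1-3, with $\kappa<\infty$. For all sufficiently small $\varepsilon>0$ and all $0\le\delta\le\varepsilon^\kappa/c$, the closed-loop signals under (23)-(24) are bounded, and

$$\operatorname{Err}(\mathcal K_\varepsilon,\delta)\le c\big(\varepsilon+\delta\varepsilon^{-\kappa}\big). \tag{25}$$

Moreover, for all sufficiently small $\delta>0$,

$$c^{-1}\delta^{1/(\kappa+1)}\le\operatorname{Err}(\delta)\le c\,\delta^{1/(\kappa+1)}. \tag{26}$$

*Proof 4* By Assumption 2, $\xi:=e-z$ satisfies $\dot\xi=S\xi+d+F\nu$ and $\xi(0)=e(0)$. Also, $\tilde y-\mathcal Cz=\mathcal C\xi+\nu$. By (9) and the Cauchy–Schwarz inequality, the integral in (23) differs from $e(0)$ by at most

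$$c\,\delta\sqrt T\,\varepsilon^{-\kappa/2}\le c\,\delta\varepsilon^{-\kappa}.$$

The input $v_*$ returns the origin to itself, so Fact 1 gives $|e(T)-\Phi_*e(0)|\le T\delta$ and $\|\Phi_*\|\le1$. Hence, with $\eta:=c\delta\varepsilon^{-\kappa}$,

$$|\hat e-e(T)|\le\eta,\qquad (T+1)\delta\le\eta. \tag{27}$$

The input (24) steers $\pi(\hat e)$ to zero. Since $\pi$ is nonexpansive, Fact 1 gives

$$\begin{aligned}|e(T+1)|&\le|e(T)-\pi(\hat e)|+\delta\\ &\le\max\{|e(T)|-r_0,0\}+\eta+\delta\\ &\le\max\{|e(0)|-r_0,0\}+2\eta .\end{aligned}$$

The restriction on $\delta$ ensures $4\eta\le r_0$. After finitely many cycles, the error at the start of every cycle is therefore at most $2\eta$.

Within each later cycle, compare the solution with the nominal motions of Proposition 3(i) and Fact 2. Fact 1 gives $|e(t)|\le c(\varepsilon+\eta)$, which proves (25). The controller states are reset in each cycle and driven by bounded signals, so they are bounded too.

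Now take $\varepsilon=\delta^{1/(\kappa+1)}$. The upper bound in (26) follows from (25). For any controller, either $\operatorname{Err}(\mathcal K,\delta)\ge\operatorname{Err}(\mathcal K,0)\ge\varepsilon$, or Proposition 1 gives $\operatorname{Err}(\mathcal K,\delta)\ge\varepsilon/c$. This proves the lower bound. ∎

It remains to evaluate the index. By periodicity, the orthogonal matrix $U_0(1,0)$ maps $\mathcal N$ onto itself. Let $W$ be its restriction to $\mathcal N$. Call the trajectory *nonresonant* if

$$\lambda_1\lambda_2\notin\operatorname{spec}\Psi(1,0)\qquad\text{for all }\lambda_1,\lambda_2\in\operatorname{spec}W. \tag{28}$$

At an equilibrium the period can be chosen freely. For a short period, (28) says that no sum of two hidden eigenvalues is an eigenvalue of $\mathcal A$.

*Theorem 5* Consider the system (1)-(2) under Assumptions 1-3.

(i) The index satisfies $\kappa\le\ell$. If the plant is observable, then $\ell<\infty$. Otherwise $\kappa=\infty$, and $\operatorname{Err}(\delta)=\infty$ for every $\delta>0$.

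(ii) The index is zero if and only if $\mathcal N=0$.

(iii) If the plant is observable and the trajectory is unobservable and nonresonant, then $\kappa=1$. Thus, whatever the depth $\ell$, for all sufficiently small $\delta>0$,

$$c^{-1}\sqrt\delta\le\operatorname{Err}(\delta)\le c\sqrt\delta. \tag{29}$$

*Proof 5* (i) Let $M$ be a mask of order $k$. Under the input $\lambda v$, the nominal solution from zero is $O(|\lambda|)$ on bounded intervals. By (5) and (6),

$$M(t,e(t))U_{\lambda v}(t,0)=U_{\lambda v}(t,0)M(0,0)+O(|\lambda|^k).$$

Multiplication by $\mathcal C$ shows that the range of $M(0,0)$ lies in $\mathcal V_k$. Hence $\kappa\le\ell$.

If $\ell=\infty$, the nested spaces $\mathcal V_k$ share a vector $z\ne0$. Since $U_{\lambda v}$ is entire in $\lambda$, it follows that $\mathcal CU_v(t,0)z=0$ for all $v$ and $t$. The vectors $U_v(t,0)z$ then span a nonzero subspace of $\ker\mathcal C$. By concatenation of inputs, this subspace is invariant under $\exp(t(\mathcal A_0+\sum_iu_i\mathcal J_i))$ for all $t\ge0$ and $u\in\mathbb R^m$. So the plant is not observable.

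Conversely, suppose that a nonzero subspace of $\ker\mathcal C$ is invariant under $\mathcal A_0,\mathcal J_1,\dots,\mathcal J_m$. Its orthogonal projector commutes with these skew-symmetric matrices, and is a mask of every order. For a unit vector $z$ in the subspace, the two-point argument of Proof 1 applies with $\xi(t)=\delta tU_v(t,0)z$. It gives $\operatorname{Err}(\delta)=\infty$.

(ii) If $\mathcal N=0$, then $\kappa\le\ell=0$. Otherwise, let $M_0(t)$ be the orthogonal projector onto $U_0(t,0)\mathcal N$. It is periodic and satisfies $\mathcal CM_0=0$ and $\dot M_0=[\mathcal J_0,M_0]$. Since $\mathcal B^\dagger\mathcal B=I$, the matrix

$$M_0(t)+\sum_{i=1}^m\big(\mathcal B^\dagger(t)e\big)_i\,[\mathcal J_i,M_0(t)]$$

is a mask of order one.

(iii) Suppose that a mask of order two exists. Let $M_0(t)$ and $M_1(t,e)$ be its parts of degree zero and one. The terms of degree one in (6) give $\mathcal CM_1=0$ and $\nabla_0M_1=0$. The second identity means that

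$$M_1(t,\Psi(t,0)e)=U_0(t,0)M_1(0,e)U_0^\top(t,0). \tag{30}$$

Multiplying by $\mathcal C$ shows that the range of $M_1(0,e)$ lies in $\mathcal N$. By symmetry, $X:e\mapsto M_1(0,e)$ is a linear map into $\mathcal N\otimes\mathcal N$. At $t=1$, (30) becomes

$$X\,\Psi(1,0)=(W\otimes W)X .$$

By (28), the two coefficient matrices of this Sylvester equation have disjoint spectra. Thus $X=0$, and (30) gives $M_1\equiv0$.

The terms of degree zero in (6) now read $\mathcal CM_0=0$, $\dot M_0=[\mathcal J_0,M_0]$, and $[\mathcal J_i,M_0]=0$ for $i\ge1$. Hence $\dot M_0=[S(t,v),M_0]$ for every input, and

$$\mathcal CU_v(t,0)M_0(0)=\mathcal CM_0(t)U_v(t,0)=0 .$$

Since $M_0(0)\ne0$, this gives $\ell=\infty$, contrary to (i). By (ii), $\kappa=1$, and (29) follows from Theorem 4. ∎

*Remark 3* The square-root law has a physical interpretation, which is not used in its proof. An input of amplitude $\varepsilon$, tuned to the difference of two hidden frequencies, exchanges the contents of the two modes in a time of order $1/\varepsilon$. Nonresonance keeps that input from driving the plant away from its trajectory. A deeply hidden error can thus be carried to a mode that is visible at first order. Such resonant transfers are familiar in quantum control [17].

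The exponent stays bounded away from zero, independently of the depth, even when the dissipation is not measured.

*Corollary 6* Consider the system (1)-(2) under Assumptions 1 and 3 only. Let $k$ be the masking index computed with $\bar{\mathcal C}:=\operatorname{col}(\mathcal C,\mathcal D^{1/2})$ in place of $\mathcal C$, and suppose $k<\infty$. Then, for all sufficiently small $\delta>0$,

$$c^{-1}\delta^{1/(k+1)}\le\operatorname{Err}(\delta)\le c\,\delta^{1/(2k+1)}. \tag{31}$$

In particular, if the hypotheses of Theorem 5(iii) hold for $\bar{\mathcal C}$, then $c^{-1}\delta^{1/2}\le\operatorname{Err}(\delta)\le c\,\delta^{1/3}$.

*Proof 6* The plant with output matrix $\bar{\mathcal C}$ satisfies Assumption 2, and its controllers include those that use only $y$. Theorem 4 gives the lower bound.

For the upper bound, take $T$ and $v_*$ from Proposition 3 for $\bar{\mathcal C}$, and keep the cycle above. Replace (23) by an observer of the type used in [1], never reset:

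$$\dot z=[S(t,v)-\mathcal D]z+\mathcal Bv+\mathcal C^\top(\tilde y-\mathcal Cz).$$

In each cycle, put $\hat e:=z(T)$. The error $\xi=e-z$ obeys $\dot\xi=(S-\bar{\mathcal C}^\top\bar{\mathcal C})\xi+d-\mathcal C^\top\nu$. For an unforced solution, (9) with $f=-\bar{\mathcal C}^\top\bar{\mathcal C}\xi$ gives

$$|\xi(0)|^2\le c\varepsilon^{-k}\int_0^T|\bar{\mathcal C}\xi|^2dt\le c\varepsilon^{-k}\big(|\xi(0)|^2-|\xi(T)|^2\big).$$

The unforced flow is also nonexpansive during the correction. Each cycle therefore contracts $\xi$ by a factor $1-\varepsilon^k/c$, while the perturbations add at most $c\delta\varepsilon^{-k}$. So (27) eventually holds with $\eta=c\delta\varepsilon^{-2k}$. The argument following (27) gives an asymptotic error of at most $c(\varepsilon+\eta)$ whenever $4\eta\le r_0$. Take $\varepsilon=\delta^{1/(2k+1)}$. ∎

## VI. Examples

### A. *Interleaved single phase rectifier*

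Connect two copies of the lossless input stage of the PFP in [1] to one capacitor:

$$L\frac{di_j}{dt}=-u_jV+E\sin\omega t\quad(j=1,2),\qquad C\frac{dV}{dt}=u_1i_1+u_2i_2-GV,$$

with $|u_j|\le1$. Only $V$ is measured. Unity power factor and equal current sharing require $i_1=i_2=i_d:=I_0\sin\omega t$. The corresponding periodic voltage and input are given by

$$\frac C2\frac{d}{dt}V_d^2+GV_d^2=2i_d\Big(E\sin\omega t-L\frac{di_d}{dt}\Big),\qquad u_{dj}=\frac1{V_d}\Big(E\sin\omega t-L\frac{di_d}{dt}\Big).$$

Assume $I_0>0$, $V_d>0$ and $|u_{dj}|<1$. With the component values of [1] and $EI_0/G=(200\ \mathrm V)^2$, one finds $V_d>196$ V and $|u_{dj}|<0.77$.

Introduce the coordinates and inputs

$$x=\Big(\sqrt{L/2}\,(i_1-i_2),\ \sqrt{L/2}\,(i_1+i_2),\ \sqrt C\,V\Big),\qquad (\bar u_1,\bar u_2)=\frac{(u_1-u_2,\ u_1+u_2)}{\sqrt{2LC}} .$$

The model becomes

$$\dot x_1=-\bar u_1x_3,\qquad \dot x_2=-\bar u_2x_3+\sqrt{2/L}\,E\sin\omega t,\qquad \dot x_3=\bar u_1x_1+\bar u_2x_2-\frac GCx_3 ,$$

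so Assumptions 1 and 2 hold. The columns $b_1=(-x_{d3},0,0)$ and $b_2=(0,-x_{d3},x_{d2})$ are independent.

To check controllability, suppose that a solution of $\dot\lambda=-\mathcal A^\top\lambda$ is orthogonal to both columns over a period. Then $\lambda=a(t)x_d$, and substitution gives $\dot ax_d=a(2\mathcal Dx_d-\mathcal Es)$. The third component gives $\dot a=2Ga/C$. The second then says that $a$ times a positive multiple of $\sin\omega t$ vanishes. Hence $a=0$, and Assumption 3 holds.

Since $\bar u_{d1}\equiv0$ and $\bar u_{d2}\not\equiv0$, the hidden subspace is the $x_1$ axis, that is, the circulating current. For $z=(1,0,0)$ and $v=(1,0)$, the coefficient of $\lambda$ in the third component of $U_{\lambda v}(t,0)z$ is $t+O(t^2)$. Thus $\mathcal V_2=0$, and Theorem 5 gives $\kappa=\ell=1$.

The optimal error of this converter therefore has order $\sqrt\delta$. By Remark 1, no controller can achieve exact asymptotic tracking in the ideal model and also keep the worst-case error finite under perturbations.

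### B. *A chain of resonators*

Let $\omega_1,\dots,\omega_r\in(1,2)$ be distinct. With $q_{r+1}:=0$ and $|u|\le1$, consider

$$\dot q_0=-q_0+u(1+q_1),\qquad y=q_0,$$

$$\dot q_j=-\omega_jp_j+u(1+q_{j+1}-q_{j-1}),\qquad \dot p_j=\omega_jq_j,\qquad j=1,\dots,r,$$

and the equilibrium $x_d=0$, $u_d=0$. Call $q_0$ block $0$ and $(q_j,p_j)$ block $j$.

Assumptions 1-3 hold, controllability following from the Hautus test. An invariant subspace of $\mathcal A_0$ is a sum of blocks, and $\mathcal J_1$ links consecutive blocks, so the plant is observable. The hidden subspace is $\{q_0=0\}$. The numbers $\pm\omega_j\pm\omega_l$ have modulus in $[0,1)\cup(2,4)$, so none equals any $\pm\omega_i$ modulo $2\pi$. Thus (28) holds, and the optimal error has order $\sqrt\delta$ for every $r$.

On the other hand, $\ell\ge r$, because $r$ factors $\mathcal J_1$ are needed to connect block $r$ to the output. On a fixed time window, even high-frequency injection cannot avoid this loss. To see this, suppose that a nominal solution satisfies $|x|\le\varepsilon$ on $[0,T_0]$, with $T_0$ fixed. The equation for $q_0$ gives $\vartheta(t):=\int_0^tu=O(\varepsilon)$. The transition matrix of $\mathcal A+u\mathcal J_1$ is

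$$\Phi=\exp(\vartheta\mathcal J_1)\,\Xi,\qquad \dot\Xi=\exp(-\vartheta\mathcal J_1)\,\mathcal A\,\exp(\vartheta\mathcal J_1)\,\Xi,\qquad \Xi(0)=I .$$

Let $\Delta$ multiply block $j$ by $\varepsilon^j$. It commutes with $\mathcal A$, and $\vartheta\Delta\mathcal J_1\Delta^{-1}$ is bounded uniformly in $\varepsilon$. Hence $\Delta\Phi\Delta^{-1}$ is bounded on $[0,T_0]$, and the $(0,r)$ block of $\Phi$ is $O(\varepsilon^r)$.

Noise of size $\delta$ can therefore conceal an initial displacement of order $\delta\varepsilon^{-r}$ throughout the window. For any reconstruction from a window of fixed length, the larger of the ripple and the worst-case estimation error is at least of order $\delta^{1/(r+1)}$. The controller (23)-(24) uses windows of length $O(\delta^{-1/2})$ and brings both down to order $\sqrt\delta$.

### C. *Every index occurs*

Let $H$ be a skew-symmetric tridiagonal $r\times r$ matrix with nonzero subdiagonal entries. Consider

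$$\dot x_0=u_0,\qquad \dot z=u_0Hz+u',\qquad y=(x_0,z_1),$$

with $z,u'\in\mathbb R^r$, inputs in the unit ball, and the equilibrium at the origin. Here $\mathcal B=I$ and $\mathcal D=0$, so Assumptions 1-3 hold.

Let $\zeta(x_0)$ be the last column of $\exp(x_0H)$. The matrix $M=\operatorname{diag}(0,\zeta\zeta^\top)$ is annihilated by all the operators (4), and $\mathcal CM=O(|x_0|^{r-1})$. Its Taylor polynomial of degree $r$ is a mask of order $r-1$.

Using a constant $u_0$ shows that any vector in $\mathcal V_r$ has $x_0=0$ and $(H^jz)_1=0$ for $0\le j<r$. Thus $\mathcal V_r=0$, and $\kappa=r-1$ by Theorem 5(i). The optimal error has order $\delta^{1/r}$. Every exponent in (26) therefore occurs, and the nonresonance hypothesis cannot be dropped from Theorem 5(iii).
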